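# Ensembles of Small Subsamples: Minimax Theory for Subsample Size vs. Ensemble Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subagging and divide-and-conquer methods average $K$ learners, each trained on $n$ of the $N$ available observations. For regression with smoothness $s$ in dimension $d$, existing minimax guarantees require $n\gtrsim N^{d/(2s+d)}$. We ask whether this requirement comes from averaging or from the learners being averaged, and answer by optimizing over all base learners. If the unknown design density has smoothness $\beta\in(0,s)$, divide-and-conquer can match the rate of the merged data if and only if $n\gtrsim N^{(1-\beta/s)d/(2s+d)}$. If the density is only bounded above and below, the exponent $d/(2s+d)$ cannot be lowered by any ensemble of polynomial size. For $s\le\beta+1$ and $n$ at least a fixed power of $N$, we determine the minimax risk of ensembles up to constants, for every $K$ and with overlapping subsamples allowed:
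$$N^{-\frac{2s}{2s+d}}+\max_{m\ge1}\,(Kn^m)^{-\frac{2s}{2s+d_m}},\qquad d_m=d\,\frac{ms-\beta}{s+(m-2)\beta}.$$
The trade-off between subsample size and ensemble size therefore has infinitely many transition points.

**Keywords:** subagging, divide-and-conquer, minimax rate

## 1 Introduction

Many prediction methods fit a model to each of several small subsets of the data and average the predictions. Subagging and subsampled random forests use overlapping subsets (Bühlmann and Yu, 2002; Mentch and Hooker, 2016), and divide-and-conquer uses disjoint ones (Zhang, Duchi and Wainwright, 2015). Small subsets make each fit cheap, but averaging does not reduce bias. A basic question is how small the subsets can be before the ensemble loses the accuracy available from the merged data.

Earlier work answers this for particular base learners, and the same size keeps appearing. For Lipschitz regression in dimension $d\ge3$, the bagged nearest neighbor rule is rate optimal with $n\asymp N^{d/(2+d)}$ (Biau, Cérou and Guyader, 2010). Averaged smoothing splines are optimal down to $n\asymp N^{1/(2s+1)}$, and this limit is sharp for that estimator up to logarithms (Shang and Cheng, 2017; Liu, Shang and Cheng, 2018). Related restrictions arise for local averages (Chang, Lin and Wang, 2017) and for spectral and stochastic gradient methods (Blanchard and Mücke, 2016; Lin and Cevher, 2020). Blanchard and Mücke point out the lack of necessary conditions. The size $N^{d/(2s+d)}$ gives each learner about one observation per cell at the optimal bandwidth. As far as we know, it has remained open whether any base learner can work with polynomially fewer when the design density is unknown, and how much additional learners can compensate.

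We give the exact transition point for divide-and-conquer at every smoothness $s>\beta>0$. It is polynomially smaller than $N^{d/(2s+d)}$. For $s\le\beta+1$ we obtain the whole minimax risk as a function of $(N,n,K)$. The lower bounds place no structural restriction on the learners or on the overlap of their subsamples. The upper bounds use equal-weight averages of explicit learners.

Several of our tools have precedents. The lower bound uses the decomposition of Hoeffding (1948), which is standard for computing the variance of a given subagged estimator (Mentch and Hooker, 2016; Su et al., 2026). Applying it to a class of estimators is in the spirit of low-degree lower bounds (Schramm and Wein, 2022; Kunisky, 2024) and of lower bounds on the bias-variance trade-off (Derumigny and Schmidt-Hieber, 2023). Expanding an inverse density into U-statistics and truncating by resolution comes from higher-order influence functions (Robins et al., 2008). Our second learner combines residual fitting (Bühlmann and Yu, 2003) with multilevel Monte Carlo (Heinrich, 1998).

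## 2 Methods

### 2.1 Ensemble setup

We observe independent copies $O_i=(X_i,Y_i)$, $i\le N$, of $(X,Y)\in[0,1]^d\times\mathbb R$. Let $p$ be the density of $X$, let $f(x)=E[Y\mid X=x]$, and put $g=fp$.

The Hölder ball $C^s(L)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $L\ge2$ and $0<\beta<s$. The model $\mathcal P(s,\beta)$ is defined by
$$f\in C^s(L),\qquad p\in C^\beta(L),\qquad p\ge\tfrac12,\qquad \operatorname{Var}(Y\mid X)\le1 .$$
Throughout,
$$\theta=\beta/s,\qquad \rho=1-\theta .$$

For $1\le n\le N$, an *$(n,K)$-ensemble* is an estimator $\hat f=K^{-1}(\hat f_1+\dots+\hat f_K)$ in which $\hat f_k$ depends only on the observations indexed by a set $S_k$ with $|S_k|\le n$. The sets may overlap and the learners may differ. Both may depend on a random seed that is independent of the data. We require only that each learner has finite risk under each distribution in the model. Fixed weights of either sign can be absorbed into the learners. The minimax ensemble risk is
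$$R(N,n,K)=\inf_{\hat f}\ \sup_{P\in\mathcal P(s,\beta)}E\int_{[0,1]^d}(\hat f-f)^2 ,$$
where the infimum is over $(n,K)$-ensembles.

The benchmark is the merged rate $r_*=N^{-2s/(2s+d)}$. We use the classical fact that, with uniform design and standard normal errors, every estimator based on $M$ observations has worst-case risk at least $cM^{-2s/(2s+d)}$ over $C^s(L)$ (Stone, 1982).

Our upper bounds assume $N\le n^\lambda$ for an arbitrary fixed $\lambda\ge1$. Constants in $\lesssim$ and $\asymp$ depend only on $s,\beta,d,L,\lambda$, unless stated otherwise.

### 2.2 Unbiased building blocks

Let $\Pi_j$ be the orthogonal projection in Lebesgue $L^2$ onto piecewise polynomials of degree at most $2\lceil s\rceil$ on the dyadic cubes of side $2^{-j}$. Its kernel $\Pi_j(x,x')$ is $O(2^{dj})$ and vanishes unless $x$ and $x'$ share a cube. Put $p_j=\Pi_jp$ and $g_j=\Pi_jg$.

A base learner splits its subsample into a constant number $Q$ of groups of size $\lfloor n/Q\rfloor$. Within a group, the averages of $\Pi_j(x,X_i)$ and $\Pi_j(x,X_i)Y_i$ are unbiased estimators $\hat p_j(x)$ and $\hat g_j(x)$.

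Fix a base level $\ell$ with $2^{d\ell}\le n$. Let $h_0$ be the expectation of the one-group statistic $1/\max\{\frac12,\hat p_{\lfloor \ell/2\rfloor}\}$. With $k_0=\lceil\max\{2,4\beta/d\}\rceil$, define
$$h=h_0\sum_{k=0}^{k_0-1}(1-h_0p_\ell)^k,\qquad w_\ell=1-hp_\ell,\qquad w_z=-h(p_z-p_{z-1})\quad(z>\ell).$$
The function $h$ approximates $1/p$, and the $w_z$ split its error by scale:
$$w_\ell+\dots+w_j=1-hp_j. \tag{1}$$

Every polynomial of bounded degree in $h_0$, the $p_j$ and the $g_j$ has a *canonical estimator*. It replaces each factor by its statistic and uses distinct groups for the factors of one product. Different summands may share groups.

We allow three more operations on a function $U$ that already has a canonical estimator $\hat U$. We estimate $\Pi_tU$ by $\Pi_t\hat U$. We estimate $\Pi_t[Up]$ and $\Pi_t[Ug]$ by averaging $\Pi_t(x,X_i)\hat U(X_i)$ and $\Pi_t(x,X_i)\hat U(X_i)Y_i$ over a group that $\hat U$ does not use. All canonical estimators are unbiased.

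Both learners below take integers $\ell\le J$ as input and use $q=\lceil4\lambda/\theta\rceil$.

### 2.3 Learning with cross-differences

The first learner expands the ratio $g_J/p_J$ across scales. Define
$$C_{j,y}=(g_j-g_{j-1})p_y-(p_j-p_{j-1})g_y,\qquad \ell\le y<j .$$
Then $g_j/p_j-g_{j-1}/p_{j-1}=C_{j,j-1}/(p_jp_{j-1})$. Lowering $y$ below $j-1$ adds bias and reduces variance.

**Algorithm 1.**

1. For $\ell<j\le J$, expand
$$\sum_{k_1,k_2=0}^{q-1}(w_\ell+\dots+w_j)^{k_1}(w_\ell+\dots+w_{j-1})^{k_2}=\sum_{k=0}^{2q-2}\ \sum_{z\in\{\ell,\dots,j\}^k}c_{j,z}\,w_{z_1}\cdots w_{z_k}.$$
The coefficients $c_{j,z}\in\{0,\dots,q\}$ do not depend on $P$.

2. For each term $(j,z)$, with $z$ of length $k$, compute
$$W=j+\sum_i z_i,\qquad u=j+\theta\sum_i z_i,\qquad \Delta=\sum_i(j-z_i),$$
$$\tau=\frac{k+1}{1+k\theta},\qquad \eta=\frac{\rho}{2k+2},\qquad \Gamma=\tau J-W .$$

3. Retain the term if $u\le J+\eta\Delta$. In that case set
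$$y^*=J-\theta W+\rho\Gamma/2,\qquad y=\min\{j-1,\max\{\ell,\lceil y^*\rceil\}\}.$$

4. Return the canonical estimator of
$$F=g_\ell h\sum_{k=0}^{q-1}w_\ell^k+h^2\sum_{\text{retained }(j,z)}c_{j,z}\,C_{j,y}\,w_{z_1}\cdots w_{z_k}.$$

### 2.4 Learning with multilevel residual fitting

The second learner iterates the identity $f=hg+(1-hp)f$. The fine components of $1-hp$ are small, so they can be paired with coarse estimates of $f$.

**Algorithm 2.**

1. Put $\eta_0=\theta\rho^q/(8\lambda)$, and $F_t=0$ for integers $t\le0$.

2. For $1\le t\le J$, put $\bar t=\max\{t,\ell\}$ and $t_z=\lceil t-\theta z+\eta_0(\bar t-z)\rceil$ for $\ell\le z\le\bar t$. Define
$$F_t=\Pi_t\Big[hg+\sum_{z=\ell}^{\bar t}w_zF_{t_z}-h(p-p_{\bar t})F_{t_{\bar t}}\Big].$$

3. Return the canonical estimator of $F=F_J$.

For our choice of $\ell$ and $J$, the recursion has depth at most $q$, as the appendix verifies. A constant number of groups is therefore enough.

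### 2.5 Risk decomposition

*Subagging* averages the base learner over $K$ independent, uniformly drawn ordered subsamples of size $n$. *Divide-and-conquer* averages it over $K$ disjoint subsamples, and requires $nK\le N$.

For a random function $U$, write
$$\operatorname{sd}(U)=\sup_x\{\operatorname{Var}U(x)\}^{1/2},\qquad \operatorname{rms}(U)=\sup_x\{EU(x)^2\}^{1/2}.$$
For $B\le N/n$, arrange $QB$ disjoint groups in $Q$ rows of length $B$. Let $\hat F^{(B)}$ be the average of the canonical estimator over all choices of one group per row. Thus $\hat F^{(1)}$ is the base learner. Each product uses a row at most once, so $\hat F^{(B)}$ is given by the canonical formula with every group statistic replaced by its row average.

**Lemma 1.** *Let $B=\lfloor N/n\rfloor$. Subagging the canonical estimator of $F$ has risk at most*
$$\|F-f\|_\infty^2+K^{-1}\operatorname{sd}(\hat F^{(1)})^2+\operatorname{sd}(\hat F^{(B)})^2 .$$
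*Divide-and-conquer satisfies the same bound without the last term.*

All proofs are in the appendix.

## 3 Results

For $m\ge1$, define
$$d_m=d\,\frac{m-\theta}{1+(m-2)\theta},\qquad r_m=(Kn^m)^{-2s/(2s+d_m)} .$$
Then $d_1=d$ and $d_2=d(1+\rho)$. Direct calculation gives
$$\frac{dm}{1+(m-1)\theta}\le d_m<\frac d\theta,\qquad d_m-d_{m-1}=\frac{d\rho^2}{\{1+(m-2)\theta\}\{1+(m-3)\theta\}}\quad(m\ge2). \tag{2}$$

### 3.1 The minimax risk of ensembles

**Theorem 1.** *Let $0<\beta<s$. For every $m\ge1$ there is $c_m>0$, depending only on $m,s,\beta,d,L$, such that for all $N,n,K$,*
$$R(N,n,K)\ge c_m\max\{r_*,r_m\}.$$

The term $r_m$ reflects the fact that at most $Kn^m$ tuples of $m$ observations are ever seen together. Dividing by an unknown density forces an accurate estimator to use such tuples. In the hardest configuration, $m-1$ density perturbations at one fine scale interact with a regression perturbation at a coarser scale. If $p$ were known, averaging the one-observation learner $Y\Pi_J(\cdot,X)/p(X)$ would attain $r_*$.

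**Theorem 2.** *Let $0<\beta<s\le\beta+1$, $n\ge2$ and $N\le n^\lambda$. For every $K\ge1$,*
$$R(N,n,K)\asymp r_*+\max_{m\ge1}r_m .$$
*Subagging Algorithm 1 attains this rate. So does divide-and-conquer with Algorithm 1 when $nK\le N$.*

The theorem includes Lipschitz regression functions with any $\beta\in(0,1)$. No logarithmic factor is lost, including at the points where the maximizing $m$ changes.

For arbitrary smoothness, put $\bar d_m=d(1+\rho+\dots+\rho^{m-1})$ and $\bar r_m=(Kn^m)^{-2s/(2s+\bar d_m)}$.

**Theorem 3.** *Let $0<\beta<s$, $n\ge2$ and $N\le n^\lambda$. For every $K\ge1$, subagging Algorithm 2 has worst-case risk $\lesssim r_*+\max_{m\ge1}\bar r_m$. So does divide-and-conquer with Algorithm 2 when $nK\le N$.*

### 3.2 Transition points

Since $\bar d_1=d_1$ and $\bar d_2=d_2$, Theorems 1 and 3 locate the first transition at every smoothness.

**Corollary 1.** *Let $0<\beta<s$ and $N=nK$, and define*
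$$n_*=N^{(1-\beta/s)\,d/(2s+d)} .$$
*If $n\ge cn_*$ for a fixed $c>0$, divide-and-conquer with Algorithm 2 has risk $O(r_*)$. If $n\le n_*$, then*
$$R(N,n,K)\ge c_2\,(n_*/n)^{2s/(2s+d_2)}\,r_* .$$

Below $n_*$, the merged rate can be recovered by reusing observations. The next result gives the number of learners that this takes.

**Corollary 2.** *Under the conditions of Theorem 2, $R(N,n,K)=O(r_*)$ if and only if*
$$K\gtrsim K_*(N,n):=\max_{m\ge1}\ N^{(2s+d_m)/(2s+d)}\,n^{-m}.$$

The increments in (2) decrease to zero. Hence the maximizer moves from $m$ to $m+1$ as $n$ falls through $N^{(d_{m+1}-d_m)/(2s+d)}$, and every $m$ has its own regime. Since $d_m<d/\theta$, polynomially many learners suffice for subsamples of any polynomial size. This conclusion needs some smoothness of the density.

**Corollary 3.** *Replace the conditions on $p$ by $\frac12\le p\le L$, and let $s>0$. For every $\nu<d/(2s+d)$ and $\kappa>0$ there is $c>0$ with the following property. Every ensemble with $n\le N^\nu$ and $K\le N^\kappa$ has worst-case risk at least $cN^cr_*$.*

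## 4 Examples

Take a Lipschitz regression function on the square and a density of smoothness $1/2$, so that $s=1$, $d=2$ and $\beta=1/2$. The merged rate is $N^{-1/2}$. One observation per bandwidth cell corresponds to $n=N^{1/2}$, whereas $n_*=N^{1/4}$. Here $d_m=4-2/m$, and Corollary 2 gives the following regimes for $n=N^\nu$.

| Order $m$ | Range of $\nu$ | Learners necessary and sufficient |
|---|---|---|
| 1 | $[1/4,\ 1]$ | $N^{1-\nu}$ |
| 2 | $[1/12,\ 1/4]$ | $N^{5/4-2\nu}$ |
| 3 | $[1/24,\ 1/12]$ | $N^{4/3-3\nu}$ |
| any $m\ge2$ | $\big[\frac1{2m(m+1)},\ \frac1{2m(m-1)}\big]$ | $N^{3/2-1/(2m)-m\nu}$ |

Next take $d=1$ and $s=2$, the smoothness associated with cubic splines. The limit for averaged splines is about $N^{4/5}$ machines. With an unknown Lipschitz density, Corollary 1 shows that the limit over all learners on $C^2(L)$ is of order $N^{9/10}$.

## 5 Discussion

The usual requirement of one observation per bandwidth cell is the cost of knowing nothing about the regularity of the design. Any Hölder smoothness of the density lowers it by a power of $N$. Still smaller subsamples can be offset by overlapping learners, at the cost given in Corollary 2.

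For $s>\beta+1$ we have determined the first transition point but not the whole risk. The bounds of Theorems 1 and 3 can differ from the third term on. Our learners also use $s$ and $\beta$, and their constants are not uniform as $\log n/\log N\to0$. Finally, the lower bounds concern averaged predictions. They do not cover weights fitted to the data, or protocols that average numerators and denominators separately and then divide.

## 6 Appendix

### Proof of Lemma 1

Both ensembles have mean $F$. Disjoint learners are independent, which gives the bound for divide-and-conquer.

Under subagging, the learners are conditionally independent given the data. Their conditional mean $U$ is the average of the learner over all ordered subsamples. It is also the average of $\hat F^{(B)}$ over all permutations of the data, so $\operatorname{sd}(U)\le\operatorname{sd}(\hat F^{(B)})$. The law of total variance gives the claim. ∎

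### Proof of Theorem 1

Constants in this proof may depend on $m$. An ensemble is a randomized estimator based on at most $\min\{N,nK\}$ observations. The classical lower bound therefore gives $R\gtrsim\max\{r_*,r_1\}$. By induction on $m$, it remains to treat $m\ge2$ with $r_m\ge r_{m-1}$. Put $\epsilon=\sqrt{r_m}\le1$.

*Step 1: two scales.* Let $a=\epsilon^{1/(s+(m-2)\beta)}$. Let $\delta_1$ and $\delta_0$ be the largest powers of two not exceeding $a/4$ and $a^\rho$, respectively. Then $4\delta_1\le\delta_0\le1$. Since $Kn^m=\epsilon^{-(2s+d_m)/s}$,
$$\delta_0^s\delta_1^{(m-1)\beta}\asymp\delta_1^{s+(m-2)\beta}\asymp\epsilon,\qquad Kn^m\delta_0^d\delta_1^{(m-1)d}\asymp\epsilon^{-2}. \tag{3}$$
The inequality $r_m\ge r_{m-1}$ says that $Kn^{m-1}\ge\epsilon^{-(2s+d_{m-1})/s}$. Using (2) and $1+(m-3)\theta\ge\rho$, we obtain
$$n\le\epsilon^{-(d_m-d_{m-1})/s}\le a^{-\rho d}\le\delta_0^{-d}. \tag{4}$$

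*Step 2: the prior.* Fix smooth functions $\psi$ and $\chi$ with compact support in $(0,1)^d$, such that $\psi=1$ on $[1/4,3/4]^d$, $\int\chi=0$ and $\chi\ne0$.

Partition $[0,1]^d$ into coarse cubes $I_0$ of side $\delta_0$. Partition the central cube of side $\delta_0/2$ in each of them into fine cubes $I$ of side $\delta_1$. There are $(2\delta_1)^{-d}$ fine cubes. Let $\psi_{I_0}$ and $\chi_I$ be the copies of $\psi$ and $\chi$ moved to these cubes, with unchanged heights. Set
$$f=\sum_{I_0}\sigma_{I_0}\psi_{I_0}+\sum_I\sigma_I\chi_I^{\,e_I},\qquad p=1+\sum_It_I\chi_I,$$
and let $Y\in\{-1,1\}$ have conditional mean $f(X)$.

Let $M\ge m$ be a constant integer, chosen in Step 4, and let $G=\{0,1/M,\dots,1\}$. Draw all parameters independently and uniformly from
$$\sigma_{I_0}\in c\delta_0^sG,\qquad \sigma_I\in c\delta_1^sG,\qquad t_I\in c\delta_1^\beta G,\qquad e_I\in\{1,\dots,m-1\}.$$
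Bumps at one scale have disjoint supports. Hence, for a small $c>0$ that does not depend on $M$, all these distributions lie in $\mathcal P(s,\beta)$ and satisfy $|f|\le1/2$.

We bound the Bayes risk from below. For this we may fix the seed of the ensemble, and with it the sets $S_k$.

*Step 3: reduction to one cube.* Fix a fine cube $I\subset I_0$. From now on write $\chi=\chi_I$ and $\psi=\psi_{I_0}$. Define
$$T(\varphi)=\frac{\int\varphi\,\chi^{m-1}}{\int\chi^{2(m-1)}},\qquad \hat T=T(\hat f).$$
By Cauchy–Schwarz, $\int_I(\hat f-f)^2\gtrsim\delta_1^d\{\hat T-T(f)\}^2$.

Condition on all parameters except $(\sigma_{I_0},\sigma_I,t_I,e_I)$. Let $v^2$ be the conditional Bayes risk of $\hat T$ for $T(f)$. It suffices to prove $v\gtrsim\epsilon$, because summing over the fine cubes then proves the theorem.

The four remaining parameters are uniform on a set of bounded size. So the root mean squared error of $\hat T$ is $O(v)$ at each of their values.

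Let $P_0$ be the distribution with $\sigma_{I_0}=\sigma_I=t_I=0$. Denote its regression function by $f^0$ and its design density by $p^0$. Relative to the uniform law on $[0,1]^d\times\{-1,1\}$, it has density $\pi=p^0(1+yf^0)\ge1/4$. On $I$ we have $f^0=0$ and $p^0=\pi=1$. In particular, $E_0\hat T^2\lesssim v^2$.

The prior contains the alternatives
$$f=f^0+\sigma\varphi,\qquad p=p^0+t\chi,\qquad (\sigma,t)\in c\delta_\varphi^sG\times c\delta_1^\beta G .$$
Here either $\varphi=\psi$ and $\delta_\varphi=\delta_0$, or $\varphi\in\{\chi,\dots,\chi^{m-1}\}$ and $\delta_\varphi=\delta_1$. The likelihood ratio of one observation with respect to $P_0$ is $1+H$, where
$$H=t\chi+\sigma\,y\varphi p^0/\pi+\sigma t\,y\varphi\chi/\pi . \tag{5}$$
Each summand has mean zero under $P_0$.

*Step 4: approximation by a polynomial.* Let $\mathcal S$ be the family of sets contained in at least one $S_k$. It has at most $K\binom ni$ members of size $i$. The products $H_S=\prod_{i\in S}H(O_i)$ are orthogonal under $P_0$, and $E_0H_S^2=(E_0H^2)^{|S|}$.

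If $S\notin\mathcal S$, every learner misses an index of $S$, so $E_0[\hat TH_S]=0$. Expanding the likelihood ratio of the sample therefore gives
$$E_{\sigma,t}\hat T=\sum_{S\in\mathcal S}E_0[\hat TH_S].$$
Let $\Psi_\varphi(\sigma,t)$ be the part of this sum with $|S|\le M$. It is a polynomial of degree at most $M$ in each variable.

By (5), $E_0H^2\lesssim\delta_1^{d+2\beta}+\delta_0^{d+2s}$. By (4), it follows that $nE_0H^2\le C\epsilon^{b}$ for constants $C,b>0$ that do not depend on $M$. Choose $M\ge m$ with $bM\ge(2s+d_m)/s$, so that $K\epsilon^{bM}\le1$. Cauchy–Schwarz gives
$$|E_{\sigma,t}\hat T-\Psi_\varphi(\sigma,t)|^2\le E_0\hat T^2\cdot K\sum_{i>M}\frac{(C\epsilon^b)^i}{i!}\le e^CE_0\hat T^2\lesssim v^2 .$$

The estimand under the alternative is $\sigma T(\varphi)$. Thus $|\Psi_\varphi(\sigma,t)-\sigma T(\varphi)|\lesssim v$ on the whole $(M+1)\times(M+1)$ grid. Write $[\sigma t^k]$ for the coefficient of $\sigma t^k$. Lagrange interpolation in each variable gives
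$$\big|[\sigma t^k]\{\Psi_\varphi-\sigma T(\varphi)\}\big|\lesssim\frac{v}{\delta_\varphi^s\delta_1^{k\beta}} . \tag{6}$$

*Step 5: a chain of coefficients.* For a bounded function $\xi$, put $\Lambda_{-1}(\xi)=0$ and
$$\Lambda_k(\xi)=\sum_{S\in\mathcal S,\ |S|=k+1}E_0\Big[\hat T\sum_{i\in S}\frac{Y_i\xi(X_i)}{\pi(O_i)}\prod_{i'\in S\setminus\{i\}}\chi(X_{i'})\Big].$$
By (5), $[\sigma t^k]\Psi_\varphi=\Lambda_k(\varphi p^0)+\Lambda_{k-1}(\varphi\chi)$ for $k\le m-1$.

Apply (6) with $\varphi=\chi^{m-1-k}$ for $0\le k\le m-2$, and with $\varphi=\psi$ for $k=m-1$. By (3), each right side is $O(v/\epsilon)$. Since $p^0=\psi=1$ on $I$, we obtain
$$\begin{aligned}
|\Lambda_0(\chi^{m-1})-1|&\lesssim v/\epsilon,\\
|\Lambda_k(\chi^{m-1-k})+\Lambda_{k-1}(\chi^{m-k})|&\lesssim v/\epsilon\qquad(1\le k\le m-2),\\
|\Lambda_{m-1}(\psi p^0)+\Lambda_{m-2}(\chi)|&\lesssim v/\epsilon .
\end{aligned}$$

In the definition of $\Lambda_{m-1}(\psi p^0)$, the inner sums for different $S$ are orthogonal. Each has second moment $O(\delta_0^d\delta_1^{(m-1)d})$. By Cauchy–Schwarz and (3),
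$$|\Lambda_{m-1}(\psi p^0)|\lesssim v\,\big(Kn^m\delta_0^d\delta_1^{(m-1)d}\big)^{1/2}\lesssim v/\epsilon .$$
The triangle inequality along the chain now gives $1\lesssim v/\epsilon$. ∎

### Preliminaries for the upper bounds

For independent random functions $U_i$, telescoping the difference between their product and its mean gives
$$\operatorname{sd}\Big(\prod_iU_i\Big)\le\sum_i\operatorname{sd}(U_i)\prod_{i'\ne i}\operatorname{rms}(U_{i'}). \tag{7}$$
Below, a hat denotes the canonical estimator with rows of length $B$, and
$$\omega_j=\{2^{dj}/(nB)\}^{1/2}.$$
Note that $\omega_\ell\le1$.

**Lemma 2.** *The following bounds hold uniformly over $\mathcal P(s,\beta)$.*

*(a) For $j\ge0$, $\|\Pi_jf-f\|_\infty\lesssim2^{-sj}$ and $\|p_j-p\|_\infty\lesssim2^{-\beta j}$. Moreover, $\|h\|_\infty\lesssim1$, and $\|w_z\|_\infty\lesssim2^{-\beta z}$ for $z\ge\ell$.*

*(b) $\operatorname{sd}(\hat h)\lesssim\omega_\ell$. For $j\ge\ell$, each of $\hat p_j,\hat g_j,\hat w_j$ has $\operatorname{sd}\lesssim\omega_j$.*

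*(c) The estimators of $\Pi_tU$, $\Pi_t[Up]$ and $\Pi_t[Ug]$ have $\operatorname{sd}\lesssim\operatorname{sd}(\hat U)+\omega_t\operatorname{rms}(\hat U)$. For $\Pi_tU$ the second term can be omitted.*

*(d) If $s\le\beta+1$, then $\|g_j-fp_j\|_\infty\lesssim2^{-sj}$.*

*Proof.* The operators $\Pi_j$ are local, uniformly bounded on $L^\infty$, and reproduce polynomials. Taylor's theorem gives the first two bounds in (a). The bound $E\{(1+Y^2)\Pi_j(x,X)^2\}\lesssim2^{dj}$ gives (b) for $\hat p_j$ and $\hat g_j$.

The map $x\mapsto1/\max\{\frac12,x\}$ is bounded and Lipschitz, and $n\ge2^{d\ell}$. Hence
$$\operatorname{sd}(\hat h_0)\lesssim\omega_\ell,\qquad \|1-h_0p_\ell\|_\infty\lesssim2^{-\beta\ell/2}+2^{-d\ell/4}.$$
Since $w_\ell=(1-h_0p_\ell)^{k_0}$, the rest of (a) follows. The rest of (b) follows from (7).

Minkowski's inequality gives $\operatorname{sd}(\Pi_t\hat U)\lesssim\operatorname{sd}(\hat U)$. For the other two estimators in (c), condition on $\hat U$. Their conditional means are $\Pi_t[\hat Up]$ and $\Pi_t[\hat Ug]$, and their expected conditional variances are $O(\omega_t^2\operatorname{rms}(\hat U)^2)$.

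For (d), fix $x$ and work on the cube of side $\delta=2^{-j}$ that contains it. Taylor expansion at $x$ gives $f-f(x)=P_1+O(\delta^s)$ and $p=P_2+O(\delta^\beta)$, with polynomials satisfying $P_1(x)=0$ and $P_1=O(\delta)$. Therefore
$$(f-f(x))\,p=P_1P_2+O(\delta^s+\delta^{1+\beta}).$$
Apply $\Pi_j$, which reproduces $P_1P_2$, and evaluate at $x$. ∎

*Choice of levels.* For Theorem 2, let $J$ be the largest integer with $2^{-2sJ}\ge\max\{r_*,\max_mr_m\}$. Put
$$\epsilon=2^{-sJ},\qquad \ell=\min\{J,\lfloor d^{-1}\log_2n\rfloor\}.$$
Then $\epsilon^2$ has the order of the claimed risk, and
$$\frac{2^{dJ}}N\le\epsilon^2,\qquad \frac{2^{d_mJ}}{Kn^m}\le\epsilon^2\quad(m\ge1). \tag{8}$$
For Theorem 3, make the same choices with $\bar r_m$ and $\bar d_m$.

Since $N\le n^\lambda$, we have $J\le\lambda(\ell+1)$. If $\ell$ is bounded by a constant, so is $J$, and the learner may simply return zero. We therefore assume that $\ell$ exceeds a large constant. Then $J\le2\lambda\ell$, $n\ge Q$, and $p_j\ge1/4$ for $j\ge\ell$. If $\ell<J$, then also $2^{d\ell}\asymp n$.

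When $B=\lfloor N/n\rfloor$, (8) gives
$$\omega_z\lesssim\epsilon\,2^{-d(J-z)/2}\le2^{-\beta z}\quad(z\le J),\qquad \sum_{z=\ell}^J\omega_z\lesssim\epsilon. \tag{9}$$

Finally, $d_m$ and $\bar d_m$ are less than $d/\theta$. With $m_0=\lceil\lambda(2s+d/\theta)/(2s)\rceil$, it follows that
$$r_m,\ \bar r_m\le N^{-1}\le r_*\qquad(m>m_0). \tag{10}$$

### Proof of Theorem 2

The lower bound follows from Theorem 1 for $m\le m_0$, together with (10). For the upper bound we control the three terms of Lemma 1.

*Step 1: the expansion.* Put $f_j=g_j/p_j$. By Lemma 2(d), $\|f_j-f\|_\infty\lesssim2^{-sj}$. We have
$$g_j-g_{j-1}=p_j(f_j-f_{j-1})+f_{j-1}(p_j-p_{j-1}).$$
Hence $\|g_j-g_{j-1}\|_\infty\lesssim2^{-\beta j}$, and
$$C_{j,y}=p_y\{p_j(f_j-f_{j-1})+(f_{j-1}-f_y)(p_j-p_{j-1})\}.$$
Because $y<j$ and $\beta<s$, this gives
$$\|C_{j,j-1}\|_\infty\lesssim2^{-sj},\qquad \|C_{j,j-1}-C_{j,y}\|_\infty\lesssim2^{-\beta y-sj}+2^{-sy-\beta j}\lesssim2^{-sy-\beta j}. \tag{11}$$

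By (1) and Lemma 2(a), for $j\ge\ell$,
$$\Big\|\frac1{p_j}-h\sum_{k=0}^{q-1}(w_\ell+\dots+w_j)^k\Big\|_\infty=\Big\|\frac{(1-hp_j)^q}{p_j}\Big\|_\infty\lesssim2^{-q\beta\ell}\le\epsilon .$$
Substitute these approximations in the identity
$$f_J=\frac{g_\ell}{p_\ell}+\sum_{\ell<j\le J}\frac{C_{j,j-1}}{p_jp_{j-1}} .$$
The first bound in (11) is summable in $j$. So, uniformly in $x$,
$$f=g_\ell h\sum_{k=0}^{q-1}w_\ell^k+h^2\sum_{\text{all }(j,z)}c_{j,z}\,C_{j,j-1}\,w_{z_1}\cdots w_{z_k}+O(\epsilon). \tag{12}$$

*Step 2: two geometric sums.* The definitions in Algorithm 1 give
$$\tau u-W=\frac{\rho\Delta}{1+k\theta}=2\tau\eta\Delta .$$
Thus $\Gamma=\tau(J-u+2\eta\Delta)$. Since $\tau\ge1$, every retained term has $\Gamma\ge\eta\Delta$. Every dropped term has $u>J+\eta\Delta$.

Fix $k$ and the gaps $j-z_i\ge0$. This fixes $\Delta$. Increasing $j$ by one then raises $u$ by at least one and lowers $\Gamma$ by at least one. Sum first over $j$, then over the gaps, and then over $k\le2q-2$. For every fixed $c>0$ we obtain
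$$\sum_{\text{dropped}}2^{-su}\lesssim\epsilon,\qquad \sum_{\text{retained}}2^{-c\Gamma}\lesssim1 . \tag{13}$$

*Step 3: bias.* By (11), a dropped term of (12) has size $O(2^{-su})$. For a retained term, either $y=j-1$ and the term is unchanged, or $y\ge y^*$. In the second case, replacing $C_{j,j-1}$ by $C_{j,y}$ changes the term by
$$O(2^{-s(y+\theta W)})=O(\epsilon\,2^{-s\rho\Gamma/2}).$$
By (13), $\|F-f\|_\infty\lesssim\epsilon$.

*Step 4: variance of one learner.* Let $B=1$. By (7), the estimator of the first summand of $F$ has $\operatorname{sd}\lesssim\omega_\ell$. This is $O(\sqrt K\epsilon)$ by (8).

The other terms exist only if $\ell<J$, in which case $2^{d\ell}\asymp n$. A factor at level $z\ge\ell$ then has second moment $O(2^{dz}/n)$, and $\hat h$ has second moment $O(1)$. By independence, the estimator of a retained term has second moment
$$O\big(2^{d(y+W)}/n^{k+2}\big).$$

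If $y=\ell$, this is $O(2^{d\tau J-d\Gamma}/n^{k+1})$. By (2), $d\tau\le d_{k+1}$, so (8) bounds it by $O(K\epsilon^22^{-d\Gamma})$.

If $y>\ell$, then $y\le y^*+1$, and
$$y+W\le J+\rho W+\rho\Gamma/2+1=(1+\rho\tau)J-\rho\Gamma/2+1 .$$
Since $d(1+\rho\tau)=d_{k+2}$, (8) bounds the second moment by $O(K\epsilon^22^{-d\rho\Gamma/2})$.

Minkowski's inequality and (13) give $\operatorname{sd}(\hat F^{(1)})\lesssim\sqrt K\epsilon$.

*Step 5: variance after row averaging.* Let $B=\lfloor N/n\rfloor$. The first summand again has $\operatorname{sd}\lesssim\omega_\ell\lesssim\epsilon$.

By (9), $\operatorname{rms}(\hat w_z)\lesssim2^{-\beta z}$, and the estimators of $g_j-g_{j-1}$ and $p_j-p_{j-1}$ have $\operatorname{rms}\lesssim2^{-\beta j}$. The factors $\hat h,\hat p_y,\hat g_y$ have $\operatorname{rms}\lesssim1$ and $\operatorname{sd}\lesssim\omega_j$. By (7), a retained term has standard deviation at most a constant times
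$$\omega_j\prod_i2^{-\beta z_i}+2^{-\beta j}\sum_i\omega_{z_i}\prod_{i'\ne i}2^{-\beta z_{i'}} .$$
By (9), the sum of this expression over all $(j,z)$ is $O(\epsilon)$. Lemma 1 completes the proof. ∎

### Proof of Theorem 3

We have $\eta_0J\le\theta\ell/4$. For large $\ell$ we also have $1\le\theta\ell/4$. Thus
$$t_z\le t-\theta\ell/2\le t-\theta J/(4\lambda),$$
and the recursion has depth at most $q$. Each induction below is over this depth, so its constants stay bounded.

*Bias.* We claim that $\|F_t-f\|_\infty\lesssim2^{-st}$. This holds for $t\le0$. By (1),
$$f=hg+\sum_{z=\ell}^{\bar t}w_zf-h(p-p_{\bar t})f .$$
Apply $\Pi_t$ and subtract the result from $F_t$. Lemma 2(a) and the induction hypothesis give
$$\|F_t-\Pi_tf\|_\infty\lesssim\sum_{z=\ell}^{\bar t}2^{-\beta z-st_z}\le2^{-st}\sum_{z=\ell}^{\bar t}2^{-s\eta_0(\bar t-z)}\lesssim2^{-st}.$$
This proves the claim. In particular, $\|F_J-f\|_\infty\lesssim\epsilon$, and all $F_t$ are uniformly bounded.

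*Variance.* Put $v_t=\operatorname{sd}(\hat F_t)$, so that $v_t=0$ for $t\le0$. Lemma 2 and (7) give
$$v_t\lesssim v_{t_{\bar t}}+\sum_{z=\ell}^{\bar t}\big\{\omega_z(1+v_{t_z})+2^{-\beta z}v_{t_z}\big\}. \tag{14}$$

If $B=\lfloor N/n\rfloor$, then (9) and induction give $v_J\lesssim\epsilon$.

If $B=1$ and $\ell=J$, the sum has one term and $\omega_\ell\le1$. Induction gives $v_J\lesssim\omega_J\le\sqrt K\epsilon$.

It remains to treat $B=1$ and $\ell<J$. Then $\omega_z\asymp2^{d(z-\ell)/2}\ge1$, and (14) becomes
$$1+v_t\lesssim\sum_{z=\ell}^{\bar t}2^{d(z-\ell)/2}(1+v_{t_z}).$$
Let $\gamma_m=(1-\rho^m)/\theta$. Then $\gamma_0=0$, $\gamma_{m+1}=1+\rho\gamma_m$ and $\bar d_m=d\gamma_m$. We show that if the recursion defining $F_t$ has depth at most $i$, then
$$1+v_t\lesssim\sum_{m=0}^{i}2^{d(\gamma_mt-m\ell)/2}. \tag{15}$$

For $t\le\ell$, only $z=\ell$ occurs, here and in all later calls. So $1+v_t\lesssim1$.

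For $t>\ell$, we have $t_z\le\rho t+(\theta+\eta_0)(t-z)+1$. Therefore
$$z-\ell+\gamma_mt_z-m\ell\le\gamma_{m+1}t-(m+1)\ell-(\rho^m-\eta_0\gamma_m)(t-z)+\gamma_m .$$
For $m\le q$ we have $\rho^m-\eta_0\gamma_m\ge\rho^q/2$. The sum over $z$ is therefore geometric, which proves (15).

Take $t=J$ in (15). Since $J>\ell$, the term $m=0$ is smaller than the term $m=1$. By (8) with $\bar d_m$,
$$\frac{v_J^2}K\lesssim\sum_{m=1}^q\frac{2^{\bar d_mJ}}{Kn^m}\lesssim\epsilon^2 .$$
Lemma 1 completes the proof. ∎

### Proofs of the corollaries

*Corollary 1.* Since $N=nK$ and $Nn_*=N^{(2s+d_2)/(2s+d)}$, we have
$$r_2=(n_*/n)^{2s/(2s+d_2)}\,r_* .$$
Theorem 1 gives the lower bound.

Now let $n\ge cn_*$. Bounded $N$ is covered by the zero estimator. For large $N$, Theorem 3 applies with $\lambda=2(2s+d)/(\rho d)$. Since $\bar d_m\le d+(m-1)\rho d$,
$$Kn^m\ge c^{m-1}Nn_*^{m-1}\ge c^{m-1}N^{(2s+\bar d_m)/(2s+d)} .$$
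Thus $\bar r_m=O(r_*)$ for $m\le m_0$, and (10) covers the other $m$.

*Corollary 2.* The inequality $r_m\le Cr_*$ is equivalent to
$$K\ge C^{-(2s+d_m)/(2s)}\,N^{(2s+d_m)/(2s+d)}\,n^{-m}.$$
By (2), the exponent of $C$ is bounded in $m$. The claim follows from Theorem 2.

*Corollary 3.* Choose $m$ with $\kappa+m\nu<(2s+md)/(2s+d)$. As $\beta\to0$ we have $d_m\to md$. So some $\beta\in(0,s)$ satisfies $\kappa+m\nu<(2s+d_m)/(2s+d)$. The enlarged model contains $\mathcal P(s,\beta)$. By Theorem 1, the risk is at least
$$c_mN^{-2s(\kappa+m\nu)/(2s+d_m)},$$
which is a constant times $r_*$ times a positive power of $N$. ∎
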